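\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Prb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbf W}
\newcommand{\HH}{\mathcal H}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rk}{rk}
\title{Graph Dependencies Across Many Layers:\\ Optimal Estimation and Sharp Thresholds for Multiplex Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Dependence among the $d$ layers of an exchangeable multiplex graph on $n$ nodes can be summarised by the joint graphon entropy and the information measures built from it. We study their estimation when $d$ may grow with $n$. For graph limits that are $\alpha$-H\"older in total variation, we give an estimator of the joint graphon entropy, adaptive to $\alpha$, with error of order
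$\{2^d/(n^2\log n)\}^{\alpha/(\alpha+2)}+d/\sqrt n$.
This is the minimax rate up to constants whenever $2^d\ge(\log n)^3$, and up to a logarithmic factor otherwise. Already for two layers it improves the rate of Skeja and Olhede at every $\alpha\in(0,1]$. We then determine how many layers each measure tolerates. Joint entropy and total correlation can be estimated consistently if and only if $2^d=o(n^2\log n)$. Dual total correlation and $O$-information can be estimated consistently if and only if $2^d=o(n^2(\log n)^{-2/\alpha})$. Interaction information fails much earlier, at $d\sim\theta_\alpha\log_2n$ for an explicit $\theta_\alpha\le1/2$.
\end{abstract}

\section{Introduction}
This paper determines how accurately dependence among the layers of a multiplex graph can be estimated from a single observation, as a function of both the number of nodes $n$ and the number of layers $d$. The second parameter matters because a pair of nodes can display $2^d$ patterns of edges, while only $\binom n2$ pairs are observed and the latent positions of the nodes are unknown. We ask how fast the error can decay, how large $d$ may be, and whether the answers depend on the measure of dependence.

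Skeja and Olhede~\cite{SO23} proposed estimating the entropy of a graphon by that of a fitted network histogram~\cite{OW}. In~\cite{SO24} they defined the joint graphon entropy, together with graphon versions of mutual information, total correlation, dual total correlation, $O$-information and interaction information. Their main result, Theorem~2 of~\cite{SO24}, states that for two layers with $\alpha$-H\"older graphons the plug-in estimator of the joint entropy converges at the rate
\begin{equation}\label{eq:old}
\Big(n^{-2\alpha/(\alpha+1)}+\frac{\log n}{n}+n^{-\alpha}\Big)^{1/2}.
\end{equation}
This rate is inherited from graphon estimation~\cite{GLZ,KTV}, and is of order $n^{-\alpha/2}$ for $\alpha<1$. They extend it to three layers and note that further layers cost geometrically many parameters, without quantifying the effect on the error.

Subsequent work has treated estimation of the graph limit itself, for decorated graphs~\cite{DO} and for sparse multilayer networks~\cite{Song}. The authors of~\cite{LM} bound the distance between the normalised entropy of a random graph and the entropy of its graphon. Lower bounds for other functionals of a single graphon appear in~\cite{CO}. We know of no earlier upper or lower bound for the measures of~\cite{SO24} with a growing number of layers.

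For independent samples much more is known. The entropy of a distribution on $S$ symbols can be estimated from order $S/\log S$ observations~\cite{VV}, and the minimax rates follow from polynomial approximation and moment matching~\cite{JVHW,WY}. The authors of~\cite{HJWW} carried these methods to smooth densities. In two dimensions, with $n^2$ observations, their nonparametric term is $(n^2\log n)^{-\alpha/(\alpha+2)}$, the factor that appears in our rates. We borrow both methods. The new difficulty in the upper bound is that the bins of the histogram must be learned from the same data. A bias correction with large oscillating coefficients must then be controlled on every partition of the nodes, including very poor ones. The new difficulty in the lower bounds is that the measures are signed sums of entropies, whose errors could cancel.

We obtain an estimator that improves on~\eqref{eq:old} at every smoothness level. For example, at $\alpha=2/3$ the rate $n^{-1/3}$ becomes $n^{-1/2}$. With growing $d$ we obtain matching lower bounds, and find that the measures fall into three groups with different thresholds for consistency.

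There are five sections. Section~\ref{sec:prelim} sets out the model and the measures. Section~\ref{sec:est} constructs the estimator and gives its convergence rate. Section~\ref{sec:minimax} contains the lower bounds and the thresholds, and Section~\ref{sec:concl} concludes. Proofs are in Appendix~I, and the auxiliary results they use are in Appendix~II.

\section{Notation and preliminaries}\label{sec:prelim}
We write $N=\binom n2$, $\log$ for the natural logarithm, and $H$ for Shannon entropy. A \emph{pattern} is an element $\omega\in\{0,1\}^d$, $\delta_\omega$ is the point mass at $\omega$, and $\mathcal P_d$ is the set of distributions on patterns. For $T\subseteq[d]$, $\omega|_T$ is the restriction of $\omega$ to $T$, and $p^T$ is the corresponding marginal of $p\in\mathcal P_d$.

\subsection{Multivariate graph limit model}
\begin{definition}[System of graphons~\cite{SO24}]
A system of graphons is a symmetric measurable map $\W:[0,1]^2\to\mathcal P_d$. It generates a multiplex graph as follows. Draw unobserved $\xi_1,\dots,\xi_n$ independently from $U(0,1)$. Given $\xi$, the pairs $e=\{i,j\}$ receive independent patterns $A_e=(A^{(1)}_{ij},\dots,A^{(d)}_{ij})$ with laws $p_e=\W(\xi_i,\xi_j)$.
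\end{definition}

\begin{definition}[H\"older system]
The class $\mathcal W_d(\alpha,L)$ consists of the systems with
$\|\W(u)-\W(v)\|_1\le L|u-v|_\infty^\alpha$ for all $u,v\in[0,1]^2$.
\end{definition}

This is smoothness in total variation, as used for conditional densities in~\cite{LNB}. Pattern probabilities may vanish.

\begin{remark}\label{rem:class}
In~\cite{SO24} each moment graphon $W^{(1)},W^{(2)},W^{(12)},\dots$ is $\alpha$-H\"older with constant $M$. By inclusion--exclusion this implies our condition with $L=\sqrt2\,3^dM$, and ours implies theirs with $M=L/2$. The assumptions are therefore equivalent for fixed $d$, while for growing $d$ a bound on $L$ is the stronger one. Often $L$ is far below $3^d$. If the edge probability of each layer given the preceding layers is H\"older with constant $M$, then coupling the layers one at a time gives $L\le2\sqrt2\,dM$.
\end{remark}

\subsection{Multivariate graphon information--theoretic measures}
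\begin{definition}[Graphon information measure]
Given real coefficients $\gamma_T$ indexed by nonempty $T\subseteq[d]$, put
\[
f(p)=\sum_T\gamma_TH(p^T),\qquad F(\W)=\iint_{[0,1]^2}f(\W(x,y))\,dx\,dy,\qquad U_n(f)=\frac1N\sum_ef(p_e),
\]
and $\osc(f)=\max_{\mathcal P_d}f-\min_{\mathcal P_d}f$.
\end{definition}

Let $\HH_T=\iint H(\W^T)$. The joint graphon entropy is $\HH=\HH_{[d]}$. The graphon total correlation, dual total correlation, $O$-information and interaction information are
\begin{align*}
\mathrm{TC}&=\sum_{l=1}^d\HH_{\{l\}}-\HH,&
\mathrm{DTC}&=\sum_{l=1}^d\HH_{[d]\setminus\{l\}}-(d-1)\HH,\\
\Omega&=\mathrm{TC}-\mathrm{DTC},&
\mathrm I&=\sum_{T\ne\emptyset}(-1)^{|T|+1}\HH_T .
\end{align*}
We take $d\ge2$ for $\mathrm{TC}$, $\mathrm{DTC}$ and $\mathrm I$, and $d\ge3$ for $\Omega$. When $d=2$, the first three all equal the graphon mutual information.

Fix a minimal smoothness $\alpha_0\in(0,1]$, and set
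\[
\varepsilon=\frac{\alpha_0^2}{100},\qquad\beta=\frac{\alpha}{\alpha+2},\qquad
\rho_j=L^{1-\beta}\Big(\frac{2^j}{n^2\log n}\Big)^{\beta}\quad(j\ge0).
\]
Our standing assumption is
\begin{equation}\label{eq:A}
\alpha_0\le\alpha\le1,\qquad1\le L\le n^\varepsilon,\qquad\rho_d\le1,\qquad n\ge n_0.
\end{equation}
Here $n_0$ and the positive constants $c,C$ below depend on $\alpha_0$ only, and in particular not on $d$. Note that~\eqref{eq:A} gives $2^d\le n^2\log n$ and $\rho_j\ge(n^2\log n)^{-1/3}$.

\section{Estimation of multivariate graphon information--theoretic measures}\label{sec:est}
\subsection{Estimation of the joint graphon entropy}
Let $\mathcal Z_k$ be the set of partitions $z=(G_1,\dots,G_k)$ of $[n]$ into groups of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. For $a\le b$, the pairs with one node in $G_a$ and the other in $G_b$ form a \emph{block} $B$, of size $m_B$. A \emph{cell} $(B,\omega)$ is a block together with a pattern, and its count is $X_{B\omega}=\#\{e\in B:A_e=\omega\}$. There are $D_k=2^d\binom{k+1}2$ cells.

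The plug-in estimator at the maximum profile likelihood partition is $N^{-1}$ times the minimum over $z$ of $\sum_B\{m_B\log m_B-\sum_\omega X_{B\omega}\log X_{B\omega}\}$. We replace $x\log x$ by a function with smaller bias. Let $K=\varepsilon\log n$, and let $\psi$ be the digamma function. Let $V=2\zeta Z^2$, where $Z$ is standard normal and $\zeta$ is independent of $Z$ with density $(1+t)^{-2}$ on $(0,\infty)$. For integers $x\ge0$ define $g=g_0+g_1$ by
\begin{equation}\label{eq:g}
g_0(x)=x\psi(x+1)-1,\qquad g_1(x)=(-1)^x\frac{x!}{(2x)!}\,\E[V^x\one\{V\le K\}].
\end{equation}
The first term is essentially the digamma correction of Grassberger~\cite{Gr}. The second plays the role of the approximating polynomial in~\cite{JVHW,WY}.

\begin{definition}[Joint graphon entropy estimator]
Put $\Phi(z)=\sum_B\{g(m_B)-\sum_\omega g(X_{B\omega})\}$. The estimator $\widehat\HH$ is the projection onto $[0,d\log2]$ of
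\[
\frac1N\ \min_{1\le k\le n^{1-\alpha_0/4}}\ \min_{z\in\mathcal Z_k}\Big\{\Phi(z)+\frac{3D_k}{K}\Big\}.
\]
\end{definition}

The estimator uses neither $\alpha$ nor $L$. Averaging distributions within a block can only increase their entropy, so the approximation error has a known sign. This is why a minimum can select both the partition and its resolution.

\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:A} and let $\W\in\mathcal W_d(\alpha,L)$. With probability at least $1-e^{-\sqrt n}$,
\begin{equation}\label{eq:main}
|\widehat\HH-U_n(H)|\le C\rho_d .
\end{equation}
Consequently, for every $t>0$, with probability at least $1-2e^{-t}-e^{-\sqrt n}$,
\[
|\widehat\HH-\HH(\W)|\le C\,L^{\frac2{\alpha+2}}\Big(\frac{2^d}{n^2\log n}\Big)^{\frac\alpha{\alpha+2}}+d\sqrt{\frac tn}.
\]
\end{theorem}
\begin{proof}See Appendix I.A.\end{proof}

By Remark~\ref{rem:class}, under the assumptions of~\cite{SO24} the rate~\eqref{eq:old} is replaced by $(n^2\log n)^{-\alpha/(\alpha+2)}+n^{-1/2}$. The gain is a power of $n$ for every $\alpha<1$, and a factor $\sqrt{\log n}$ for $\alpha=1$.

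\subsection{Estimation of the remaining measures}
Let $\widehat\HH_T$ be the estimator computed from the layers in $T$, and put $\widehat F=\sum_T\gamma_T\widehat\HH_T$.

\begin{cor}\label{cor:upper}
Under the conditions of Theorem~\ref{thm:upper},
\[
\{\E(\widehat F-F(\W))^2\}^{1/2}\le C\sum_T|\gamma_T|\rho_{|T|}+\frac{\osc(f)}{\sqrt n}.
\]
If $d$, $F$ and $\W$ are fixed and $\alpha\ge2/3$, then $\sqrt n(\widehat F-F(\W))$ converges in law to a centred normal variable with variance $4\Var\int_0^1f(\W(\xi_1,y))\,dy$.
\end{cor}
\begin{proof}
Taking marginals contracts the $\ell_1$ norm, so~\eqref{eq:main} applies to each $T$. The error on the exceptional event is at most $d$, so~\eqref{eq:main} also holds in $L^2$. Thus $\|\widehat F-U_n(f)\|_{L^2}\le C\sum_T|\gamma_T|\rho_{|T|}$. In the setting of the second claim this is $o(n^{-1/2})$, since $\beta\ge1/4$. Both claims now follow from fact (F5) of Appendix~II.
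\end{proof}

\section{Minimax rates and the number of layers}\label{sec:minimax}
\subsection{Lower bounds}
Define the minimax risk, with the infimum taken over all estimators, by
\[
\Risk(F)=\inf_{\widetilde F}\ \sup_{\W\in\mathcal W_d(\alpha,L)}\{\E(\widetilde F-F(\W))^2\}^{1/2}.
\]
We first show that the error caused by sampling the nodes cannot be avoided, at any confidence level.

\begin{theorem}\label{thm:sampling}
Let $\alpha\le1\le L$ and $1\le t\le n$. For every measure $F$ and every estimator $\widetilde F$,
\[
\sup_{\W\in\mathcal W_d(\alpha,L)}\Prb\Big(|\widetilde F-F(\W)|\ge2^{-10}\osc(f)\sqrt{t/n}\Big)\ge\tfrac14e^{-t}.
\]
\end{theorem}
\begin{proof}See Appendix I.B.\end{proof}

\begin{remark}
In~\cite{SO24} the rate~\eqref{eq:old} is stated with probability $1-e^{-C'n}$. Theorem~\ref{thm:sampling}, with $t$ proportional to $n$, shows that no estimator has uniformly vanishing error at that confidence. We therefore compare rates at a fixed confidence level.
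\end{remark}

\begin{theorem}\label{thm:minimax}
Assume~\eqref{eq:A}, and define $b_F$ and $v_F$ by
\[
\begin{array}{lcc}
\toprule
F&b_F&v_F\\ \midrule
\HH,\ \mathrm{TC}&\rho_d&d/\sqrt n\\
\mathrm{DTC},\ \Omega&d\rho_d&d/\sqrt n\\
\mathrm I&(1+2^\beta)^d\rho_0&2^d/\sqrt n\\ \bottomrule
\end{array}
\]
In each case $\Risk(F)\le C(b_F+v_F)$, and $\widehat F$ attains this bound. Conversely:
\begin{enumerate}
\item[(i)] if $F\in\{\HH,\mathrm{TC},\mathrm{DTC},\Omega\}$ and $2^d\ge(\log n)^3$, then $\Risk(F)\ge c(b_F+v_F)$;
\item[(ii)] if $2^d\ge(\log n)^6$, then $\Risk(\mathrm I)\ge c(b_{\mathrm I}+v_{\mathrm I})/\sqrt d$.
\end{enumerate}
For smaller $d$, both lower bounds hold with $b_F/(\log n)^2$ in place of $b_F$.
\end{theorem}
\begin{proof}See Appendix I.C.\end{proof}

\subsection{Thresholds for consistent estimation}
\begin{cor}\label{cor:threshold}
Fix $\alpha\in(0,1]$ and $L\ge1$, and let $d=d_n\ge3$ be any sequence.
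\begin{enumerate}
\item[(i)] For $F\in\{\HH,\mathrm{TC}\}$, $\Risk(F)\to0$ if and only if $2^d=o(n^2\log n)$.
\item[(ii)] For $F\in\{\mathrm{DTC},\Omega\}$, $\Risk(F)\to0$ if and only if $2^d=o(n^2(\log n)^{-2/\alpha})$.
\item[(iii)] Let $\theta_\alpha=\min\{1/2,\ 2\beta/\log_2(1+2^\beta)\}$. If $d-\theta_\alpha\log_2n\to-\infty$, then $\Risk(\mathrm I)\to0$. If $d\ge\theta_\alpha\log_2n+\log_2\log n$, then $\Risk(\mathrm I)\to\infty$.
\end{enumerate}
\end{cor}
\begin{proof}
Appending an empty layer leaves $\HH$, $\mathrm{TC}$, $\mathrm{DTC}$ and $\Omega$ unchanged, and duplicating a layer leaves $\mathrm I$ unchanged. Neither operation changes $L$, so each risk is nondecreasing in $d$.

If $\rho_d>1$, the largest $d'$ with $\rho_{d'}\le1$ has $\rho_{d'}\ge1/2$, so the risks in (i) and (ii) are bounded away from zero. If $2^d\le n$, they tend to zero. In the remaining range $d\asymp\log n$, and Theorem~\ref{thm:minimax} shows that consistency is equivalent to $\rho_d\to0$ in (i) and to $\rho_d\log n\to0$ in (ii). Since $1/\beta-1=2/\alpha$, these are the stated conditions.

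The first part of (iii) follows from the upper bound. For the second, take $d=\lceil\theta_\alpha\log_2n+\log_2\log n\rceil$. Then $v_{\mathrm I}\ge\log n$ or $b_{\mathrm I}\ge(\log n)^{1-\beta}$, and both exceed $\sqrt d$ by an unbounded factor.
\end{proof}

For Lipschitz systems $\theta_1=1/2$. Thus the $O$-information, which equals the interaction information when $d=3$, can be estimated for about four times as many layers.

The range in (i) is out of reach of the plug-in estimator, whatever the partition. That estimator averages entropies of empirical distributions on at most $N$ points, so it never exceeds $\log N$. If $\W$ is identically the uniform distribution and $2^d\ge n^2$, its error is at least $\log2$.

\section{Conclusion}\label{sec:concl}
We constructed an adaptive estimator of the joint graphon entropy, and showed that it yields minimax optimal estimators of the joint entropy, total correlation, dual total correlation and $O$-information once $2^d\ge(\log n)^3$. This gave necessary and sufficient conditions on the number of layers for these four measures. For the interaction information we located the threshold to within $O(\log\log n)$ layers.

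Two gaps remain. For very few layers the nonparametric terms in our bounds differ by up to $(\log n)^2$, and a similar gap occurs for H\"older densities in~\cite{HJWW}. For the interaction information the bounds differ by a further factor $\sqrt d$. We have not optimised constants, and our estimator, like the profile likelihood estimator it modifies, requires a search over partitions.

\begin{thebibliography}{99}\small
\bibitem{BH} A. D. Barbour and P. Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} 95 (1984).
\bibitem{BC} A. R. Barron and T. M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37 (1991).
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CO} I. Castillo and P. Orbanz. Uniform estimation in stochastic block models is slow. arXiv:1703.03412.
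\bibitem{Cr} H. H. Crapo. A higher invariant for matroids. \emph{J. Combin. Theory} 2 (1967); The Tutte polynomial. \emph{Aequationes Math.} 3 (1969).
\bibitem{DR} D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} 13 (1998).
\bibitem{DO} C. Dufour and S. C. Olhede. Graphon estimation beyond binary edges: inference for decorated graphs with applications to multiplex and weighted networks. arXiv:2408.12339.
\bibitem{FGD} P. Flajolet, X. Gourdon and P. Dumas. Mellin transforms and asymptotics: harmonic sums. \emph{Theoret. Comput. Sci.} 144 (1995).
\bibitem{GLZ} C. Gao, Y. Lu and H. H. Zhou. Rate-optimal graphon estimation. \emph{Ann. Statist.} 43 (2015).
\bibitem{Gr} P. Grassberger. Finite sample corrections to entropy and dimension estimates. \emph{Phys. Lett. A} 128 (1988).
\bibitem{HJWW} Y. Han, J. Jiao, T. Weissman and Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. \emph{Ann. Statist.} 48 (2020).
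\bibitem{Ho} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19 (1948); Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963).
\bibitem{JVHW} J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inform. Theory} 61 (2015).
\bibitem{KTV} O. Klopp, A. B. Tsybakov and N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. \emph{Ann. Statist.} 45 (2017).
\bibitem{LNB} M. Li, M. Neykov and S. Balakrishnan. Minimax optimal conditional density estimation under total variation smoothness. arXiv:2103.07095.
\bibitem{LM} C. Loehde-Woolard and F. G. Meyer. Explicit bounds on the entropy of piecewise H\"older graphon models. arXiv:2608.26501.
\bibitem{OW} S. C. Olhede and P. J. Wolfe. Network histograms and universality of blockmodel approximation. \emph{Proc. Natl. Acad. Sci. USA} 111 (2014).
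\bibitem{RVG} K. Reing, G. Ver Steeg and A. Galstyan. Maximizing multivariate information with error-correcting codes. arXiv:1811.10839.
\bibitem{SO23} A. Skeja and S. C. Olhede. Entropy of exchangeable random graphs. arXiv:2302.01856.
\bibitem{SO24} A. Skeja and S. C. Olhede. Quantifying multivariate graph dependencies: theory and estimation for multiplex graphs. arXiv:2405.14482.
\bibitem{Song} Y. Song and S. C. Olhede. Joint estimation of sparse multilayer networks via graph limits. arXiv:2608.14536.
\bibitem{Ts} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{VV} G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{Proc. STOC} (2011).
\bibitem{WY} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62 (2016).
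\end{thebibliography}

\section*{Appendices}
\section*{I\quad Proofs}
Facts (F1)--(F7) and Lemmas~\ref{lem:g}--\ref{lem:osc} are in Appendix~II, which does not depend on Appendix~I. In both appendices we write
\[
\eta=n^{-\varepsilon}=e^{-K},\qquad r(x)=g(x)-x\log x,\qquad\Psi_\lambda(x)=x\log(x/\lambda)-x+\lambda,
\]
with $\Psi_0(0)=0$.

\subsection*{I.A\quad Proof of Theorem~\ref{thm:upper}}
Divide $[0,1]$ into $k_0=\lceil(4L/\eta)^{1/\alpha}\rceil\le Cn^{\alpha_0/50}$ equal intervals. On a product of two of them, $\W$ varies by at most $\eta/4$ in $\ell_1$. By (F1), outside an event of probability $k_0e^{-n/(8k_0)}$, each interval contains at least $n/(2k_0)$ of the $\xi_i$. We condition on such a $\xi$. Throughout, $k\le n^{1-\alpha_0/4}$.

\paragraph{Step 1: decomposition.}
Fix $z\in\mathcal Z_k$. Let $\lambda_{B\omega}=\E X_{B\omega}$, and let $\bar p_e$ be the average of $p_{e'}$ over the block containing $e$. Put $S(z)=\sum_e\|p_e-\bar p_e\|_1^2$. Using $x\log x=\Psi_\lambda(x)+x\log\lambda+x-\lambda$ and $\sum_\omega X_{B\omega}=\sum_\omega\lambda_{B\omega}=m_B$, we obtain
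\begin{equation}\label{eq:decomp}
\Phi(z)=\mathcal L+Q_z-R_z,
\end{equation}
where
\[
\mathcal L=-\sum_e\log p_e(A_e),\qquad Q_z=\sum_e\log\frac{p_e(A_e)}{\bar p_e(A_e)},\qquad
R_z=\sum_{B,\omega}(\Psi_{\lambda_{B\omega}}+r)(X_{B\omega})-\sum_Br(m_B).
\]

\paragraph{Step 2: few cells are far from Poisson.}
Call a cell $(B,\omega)$ \emph{bad} if $\lambda_{B\omega}<1/\eta$ and $p_e(\omega)>\eta$ for some $e\in B$. We claim that
\begin{equation}\label{eq:bad}
\#\{\text{bad cells}\}\le\frac{512\,k\,k_0^3}{n\eta^3}\,S(z).
\end{equation}
The pattern of a bad cell has probability at least $\eta/2$ at the centre of one of the $k_0^2$ squares. There are at most $2k_0^2/\eta$ such patterns.

Suppose that a bad cell has $p_{ij}(\omega)>\eta$ with $i\in G_a$ and $j\in G_b$. Since $|G_a|-1\ge4/\eta^2$ and $\lambda_{B\omega}<1/\eta$, some $i'\in G_a\setminus\{j\}$ has $p_{i'j}(\omega)\le\eta/4$. For every $j'\notin\{i,i'\}$ with $\xi_{j'}$ in the same interval as $\xi_j$, it follows that $p_{ij'}(\omega)-p_{i'j'}(\omega)\ge\eta/4$. The pairs $ij'$ and $i'j'$ lie in one block, so
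\[
\|p_{ij'}-\bar p_{ij'}\|_1^2+\|p_{i'j'}-\bar p_{i'j'}\|_1^2\ge\eta^2/32 .
\]
There are at least $n/(4k_0)$ such $j'$. Hence
$S_a:=\sum_{l\in G_a}\sum_{j'\ne l}\|p_{lj'}-\bar p_{lj'}\|_1^2\ge n\eta^2/(128k_0)$.
As $\sum_aS_a=2S(z)$, at most $256k_0S(z)/(n\eta^2)$ groups take part in a bad cell. Each group takes part in $k$ blocks, and~\eqref{eq:bad} follows.

\paragraph{Step 3: the mean of $R_z$.}
Let $b_{B\omega}$ be the quantity $b$ of Lemma~\ref{lem:bernoulli} for the count $X_{B\omega}$. Then
\[
\E R_z=\sum_{B,\omega}b_{B\omega}-\sum_B\{\tfrac12+r(m_B)\}.
\]
Since $m_B\ge1/\eta$, Lemma~\ref{lem:g}(iii) bounds each term of the last sum by $\eta$ in absolute value. Apply Lemma~\ref{lem:bernoulli}(a) to the bad cells, and (b) or (c) to the others. This gives
\[
|\E R_z|\le D_k\Big(\frac2K+C\sqrt\eta\Big)+\Big(\eta+\frac{Ckk_0^3}{n\eta^{7/2}}\Big)S(z)\le\frac{5D_k}{2K}+\frac{S(z)}4,
\]
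because $kk_0^3/(n\eta^{7/2})\le Cn^{-\alpha_0/4+3\alpha_0/50+7\varepsilon/2}\le Cn^{-\alpha_0/10}$.

\paragraph{Step 4: deviations, uniformly in $z$.}
By Lemma~\ref{lem:g}(ii), and by splitting $\Psi_\lambda$ at $\lambda$, each $\Psi_\lambda+r$ is the sum of a nondecreasing and a nonincreasing function. By (F1), each part, evaluated at its count, satisfies the tail condition of (F2) with scale $C\eta^{-1/2}$. By (F3) we may apply (F2) to the two monotone sums separately. With probability at least $1-4e^{-t}$,
\[
|R_z-\E R_z|\le C\eta^{-1/2}(\sqrt{D_kt}+t)\le\frac{D_k}{2K}+\frac{CKt}\eta .
\]
For $Q_z$ we use the affinity bound familiar from penalised likelihood~\cite{BC}. By (F6),
\[
\E e^{-Q_z/2}=\prod_e\sum_\omega\sqrt{p_e(\omega)\bar p_e(\omega)}\le e^{-S(z)/8}.
\]
Therefore $Q_z\ge S(z)/4-2t$ with probability at least $1-e^{-t}$.

Take $t=2n\log n$. There are at most $n^n$ partitions of $[n]$. Hence, with probability at least $1-5n^{-n}$, for all $k$ and all $z\in\mathcal Z_k$,
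\begin{equation}\label{eq:unif}
|R_z|\le\frac{3D_k}K+\frac{S(z)}4+n^{5/4},\qquad Q_z\ge\frac{S(z)}4-n^{5/4}.
\end{equation}
On this event~\eqref{eq:decomp} gives, for every candidate partition,
\begin{equation}\label{eq:low}
\Phi(z)+3D_k/K\ge\mathcal L-2n^{5/4}.
\end{equation}

\paragraph{Step 5: one good partition.}
Let $k_*=(Ln^2\log n/2^d)^{1/(\alpha+2)}\ge1$ and $k=\lceil k_*\rceil$. This $k$ is admissible because
\begin{equation}\label{eq:kmax}
3(n^{2+\varepsilon}\log n)^{1/(2+\alpha_0)}\le n^{1-\alpha_0/4}.
\end{equation}
Moreover $Lk^{-\alpha}\le\rho_d$ and $D_k/K\le CN\rho_d$. Let $z^*\in\mathcal Z_k$ group the nodes in increasing order of $\xi_i$, and let $\ell_a$ be the range of the $\xi_i$ in group $a$, so that $\sum_a\ell_a\le1$. The latent points of the block $(a,b)$ lie in a square of side $\ell_a+\ell_b$. By concavity,
\[
\sum_Bm_B(\ell_a+\ell_b)^\alpha\le\frac{4n^2}{k^2}\cdot2k\sum_a\ell_a^\alpha\le8n^2k^{-\alpha}.
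\]
The H\"older condition and Lemma~\ref{lem:approx} now show that $\sum_e\|p_e-\bar p_e\|_1$, $S(z^*)$ and $\sum_e\KL(p_e\|\bar p_e)$ are all at most $CN\rho_d$.

Let $Y_e$ be the positive part of $\log\{p_e(A_e)/\bar p_e(A_e)\}$. Since $\bar p_e\ge p_e/N$, we have $Y_e\le2\log n$. Applying $\log x\le x-1$ to the negative part gives $\E Y_e\le\KL(p_e\|\bar p_e)+\|p_e-\bar p_e\|_1$. By (F1), with probability at least $1-e^{-n}$,
\[
Q_{z^*}\le\sum_eY_e\le CN\rho_d+2n\log n .
\]
Together with~\eqref{eq:decomp} and~\eqref{eq:unif}, this yields
\begin{equation}\label{eq:up}
\Phi(z^*)+3D_k/K\le\mathcal L+CN\rho_d+2n^{5/4}.
\end{equation}

\paragraph{Step 6: conclusion.}
We have $\E\mathcal L=NU_n(H)$ and $\Prb(-\log p_e(A_e)>d\log2+u)\le e^{-u}$. By (F2), $|\mathcal L-NU_n(H)|\le Cdn^{5/4}$ with probability at least $1-2e^{-2\sqrt n}$. Since $N\rho_d\ge cn^{4/3}(\log n)^{-1/3}$ and $d\le C\log n$, all terms involving $n^{5/4}$ are $O(N\rho_d)$. Thus~\eqref{eq:low} and~\eqref{eq:up} prove~\eqref{eq:main}, as the projection cannot increase the error. The exceptional probabilities sum to at most $e^{-\sqrt n}$. The second statement follows from (F5).\qed

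\subsection*{I.B\quad Proof of Theorem~\ref{thm:sampling}}
Cut the segment from a minimiser to a maximiser of $f$ into eight equal parts. One part has endpoints $p,q$ with $\|p-q\|_1\le1/4$ and $|f(q)-f(p)|\ge\osc(f)/8$. For $a\in[1/8,7/16]$, let $w_a$ equal $1$ on $[0,a]$, equal $0$ on $[a+1/2,1]$, and be linear in between. Then
\[
\W_a(x,y)=p+w_a(x)w_a(y)(q-p)
\]
belongs to $\mathcal W_d(\alpha,1)$. The law of $w_a(\xi_1)$ has mass $a$ at $1$, mass $1/2-a$ at $0$, and density $1/2$ on $(0,1)$. Hence $F(\W_a)$ is a quadratic polynomial in $a$, with leading coefficient $f(q)-f(p)$.

Let $u=\sqrt{t/n}/16$. The increments $F(\W_{a+u})-F(\W_a)$ at $a=1/8$ and at $a=3/8$ differ by $u\{f(q)-f(p)\}/2$. One of them is therefore at least $u\osc(f)/32$ in absolute value. The graph is generated from the variables $w_a(\xi_i)$ by a rule that does not involve $a$. The two laws of the graph thus have Kullback--Leibler divergence at most $n$ times the $\chi^2$ divergence between the laws of $w_{a+u}(\xi_1)$ and $w_a(\xi_1)$. This is at most $24nu^2\le t$. Apply (F6) to the test that selects the value of $F$ closer to $\widetilde F$.\qed

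\subsection*{I.C\quad Proof of Theorem~\ref{thm:minimax}}
Every $f$ vanishes at point masses. For $\HH$, $\mathrm{TC}$, $\mathrm{DTC}$ and $\Omega$ we have $|f|\le d\log2$. The uniform law gives $H=d\log2$. Taking $d$ copies of a fair bit gives the values $(d-1)\log2$ for $\mathrm{TC}$ and $(d-2)\log2$ for $\Omega$. The uniform law on patterns of even weight gives $(d-1)\log2$ for $\mathrm{DTC}$. So $\osc(f)\asymp d$ in these four cases, and Lemma~\ref{lem:osc} covers $\mathrm I$.

The upper bounds now follow from Corollary~\ref{cor:upper} and the identity $\sum_j\binom dj\rho_j=(1+2^\beta)^d\rho_0$. The terms $v_F$ in the lower bounds follow from Theorem~\ref{thm:sampling} with $t=1$. For the terms $b_F$ we use two priors with matching moments, following~\cite{JVHW,WY,HJWW}. To prevent cancellation we add a fixed background, which masks the difference between the priors in selected marginals.

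A \emph{design} consists of patterns $\omega_1,\dots,\omega_s$, not necessarily distinct, with $1\le s\le2^d$, and a measure $\mu$ on patterns with total mass $|\mu|\le C_1s$. Take $\nu_0,\nu_1,\Delta$ from Lemma~\ref{lem:prior} with $J=\lceil40\log n\rceil$. For each $i$, let the $u_l$ be independent, with law $\nu_1$ for $l<i$ and $\nu_0$ for $l>i$, and put
\begin{align*}
y_{i,T}&=\mu\{\omega:\omega|_T=\omega_i|_T\}+\sum_{l\ne i}u_l\one\{\omega_l|_T=\omega_i|_T\},\\
\Xi&=\frac1s\sum_{i=1}^s\sum_T\gamma_T\one\{\omega_i|_T\ne0\}\,\E\Delta(y_{i,T}).
\end{align*}

\begin{lemma}\label{lem:reduction}
Assume~\eqref{eq:A}, and allow the constants to depend on $C_1\ge2$. Let $\vartheta=1$ if $s\ge(\log n)^3/C_1$, and $\vartheta=(\log n)^{-2}$ otherwise. If a design has $|\Xi|\ge\|\gamma\|_1n^{-1/2}$, then $\Risk(F)\ge c\,\vartheta\,|\Xi|\,s^\beta\rho_0$.
\end{lemma}
\begin{proof}
\emph{Parameters.} Let $\Lambda=4J^2$ and $\bar s=C_2s/\vartheta$. If $C_2$ is large, then for independent $u_1,\dots,u_s$, each with law $\nu_0$ or $\nu_1$,
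\begin{equation}\label{eq:cap}
\Prb\Big(|\mu|+\sum_lu_l+\Lambda>\bar s\Big)\le n^{-40}.
\end{equation}
This follows from (F1) when $\vartheta=1$, and from $u_l\le\Lambda$ otherwise. Set
\[
k_*=(\vartheta Ln^2\log n/s)^{1/(\alpha+2)},\qquad h=Lk_*^{-\alpha}=(s/\vartheta)^\beta\rho_0 .
\]
If $\vartheta=1$, then $h\le\rho_d\le1$. Otherwise $h\le(\log n)^{5\beta}n^{\varepsilon-2\beta}\le1$. In particular $k_*\ge1$. Let $k=\lceil2k_*\rceil\le3k_*$ and $\sigma=c_1k^2/(n^2\log n)$. Since $sk_*^2=\vartheta hn^2\log n$, a sufficiently small $c_1$ gives
\begin{equation}\label{eq:param}
\sigma\bar s\le h/24,\qquad\sigma s\ge c_1\vartheta s^\beta\rho_0\ge1/n,\qquad n^{1.3}\le k^2s\le n^3 .
\end{equation}
Also $k\le n^{1-\alpha_0/4}$ by~\eqref{eq:kmax}.

\emph{Priors.} Divide $[0,1]$ into equal intervals $I_1,\dots,I_k$, and let
$\chi(x,y)=2\min\{\operatorname{dist}(kx,\mathbb Z),\operatorname{dist}(ky,\mathbb Z)\}$.
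Under the prior $\Pi_j$, $j=0,1$, draw $u_{abi}$ independently from $\nu_j$ for $a<b$ and $i\le s$. Let $\mu_{ab}=\mu+\sum_iu_{abi}\delta_{\omega_i}$, and reset $\mu_{ab}$ to zero if its mass exceeds $\bar s$. On $I_a\times I_b$ and its mirror image put
\[
\W=\delta_0+\sigma\chi\cdot(\mu_{ab}-|\mu_{ab}|\delta_0),
\]
and on the diagonal squares put $\W=\delta_0$. The function $\chi$ takes values in $[0,1]$, is $2k$-Lipschitz, and vanishes on the grid lines. Hence $\W$ takes values in $\mathcal P_d$, and
\[
\|\W(u)-\W(v)\|_1\le4\sigma\bar s\min(1,2k|u-v|_\infty)\le8\sigma\bar sk^\alpha|u-v|_\infty^\alpha\le L|u-v|_\infty^\alpha .
\]
So both priors are supported on $\mathcal W_d(\alpha,L)$.

We pass from $\Pi_0$ to $\Pi_1$ by changing the law of one coordinate $u=u_{abi}$ at a time, in increasing order of $i$ within each square. There are at most $n^3$ steps. In each step we condition on all other coordinates. By~\eqref{eq:cap}, outside an event of probability $n^{-40}$, the measure $\mu_{ab}$ is not reset for any $u\in[0,\Lambda]$. We call this the regular case.

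\emph{The laws of the graph are close.} With probability $1-o(1)$, each $I_a$ contains at most $2n/k$ of the $\xi_i$. Condition on such a $\xi$. In the regular case $u$ affects $m\le4n^2/k^2$ pairs, each through a term $u\sigma\chi\cdot(\delta_{\omega_i}-\delta_0)$. The law of the graph is then a polynomial in $u$ whose $j$th coefficient has $\ell_1$ norm at most $\binom mj(2\sigma)^j$. The moments of $\nu_0$ and $\nu_1$ agree up to order $J$, and $2m\sigma\Lambda\le32c_1J^2/\log n\le J/e^3$ for small $c_1$. One step therefore changes the law, in total variation, by at most
\[
n^{-40}+\sum_{j>J}\frac{(2m\sigma\Lambda)^j}{j!}\le n^{-40}+\sum_{j>J}e^{-2j}\le2n^{-40}.
\]
Summing over the steps, the two mixture laws are at total variation distance $o(1)$.

\emph{The means of $F$ differ.} Let $\phi(x)=-x\log x$, fix a point of $I_a\times I_b$, and write $w=\sigma\chi$ there. Consider the regular case. If $\omega_i|_T=0$, then $H(\W^T)$ does not depend on $u$. Otherwise it depends on $u$ only through
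\[
\phi(w(y_{i,T}+u))+\phi(y'-wu),\qquad\text{where }y'\ge3/4\text{ and }w\Lambda\le1/4 .
\]
The integral of the first term against $\nu_1-\nu_0$ is exactly $w\Delta(y_{i,T})$. Expanding the second term in powers of $wu/y'\le1/3$, its integral is at most $\sum_{j>J}3^{-j}\le n^{-40}$ in absolute value. The irregular case contributes $O(d\|\gamma\|_1n^{-40})$ to each step. Since $\chi$ has average $1/3$ on each square,
\[
\E_{\Pi_1}F-\E_{\Pi_0}F=\frac{k-1}{3k}\,\sigma s\,\Xi+O(\|\gamma\|_1n^{-30}).
\]
By~\eqref{eq:param} and the hypothesis on $\Xi$, the two means differ by at least $\sigma s|\Xi|/7$.

\emph{$F$ concentrates under each prior.} In the regular case, resampling one coordinate changes at most two entries of each $\W^T$, by at most $\sigma\Lambda$, on a set of area $2/k^2$. Recall that $|\phi(x)-\phi(y)|\le\phi(|x-y|)$ for $x,y\in[0,1]$ with $|x-y|\le1/2$. So $F$ changes by at most $C\|\gamma\|_1\sigma(\log n)^3/k^2$. The Efron--Stein inequality~\cite{BLM} and~\eqref{eq:param} give
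\[
\Var_{\Pi_j}F\le C(\|\gamma\|_1\sigma s)^2\frac{(\log n)^6}{k^2s}+\|\gamma\|_1^2n^{-30}=o\big((\sigma s\Xi)^2\big).
\]

Suppose that an estimator were within $\sigma s|\Xi|/30$ of $F$ with probability at least $3/4$ for every $\W$ in the class. Choosing the nearer of the two means would then give a test whose two error probabilities sum to at most $1/2+o(1)$. This contradicts the total variation bound. Hence $\Risk(F)\ge\sigma s|\Xi|/60$, and~\eqref{eq:param} completes the proof.
\end{proof}

\paragraph{Proof of (i).}
Let $\omega_1,\dots,\omega_s$ be the $s=2^{d-1}$ patterns of odd weight, and let $\mu$ give mass $\tau$ to each pattern of even weight. Then $y_{i,[d]}=0$, while $y_{i,T}\ge\tau2^{d-1-|T|}$ for $T\ne[d]$. By Lemma~\ref{lem:prior},
\[
|\Xi-\gamma_{[d]}\Delta(0)|\le\frac1\tau\sum_{T\ne[d]}|\gamma_T|2^{|T|+1-d}.
\]
For $\HH$, $\mathrm{TC}$, $\mathrm{DTC}$ and $\Omega$, the values of $|\gamma_{[d]}|$ are $1$, $1$, $d-1$ and $d-2$. The sums on the right are at most $0$, $2$, $d$ and $d+2$, hence at most $5|\gamma_{[d]}|$. With $\tau=10/\Delta(0)$ we get $|\Xi|\ge|\gamma_{[d]}|\Delta(0)/2$. As $\|\gamma\|_1\le3d$, Lemma~\ref{lem:reduction} applies and gives $\Risk(F)\ge c\vartheta b_F$. Here $\vartheta=1$ when $2^d\ge(\log n)^3$.

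\paragraph{Proof of (ii).}
For $d$ below any fixed $d_0$, the same design with $\tau=2^{d_0+1}/\Delta(0)$ suffices. For $d\ge d_0$, take $\kappa$ and $G$ from Lemma~\ref{lem:mellin}, and write $M_d=(1+2^\beta)^d\kappa^{-\beta}/\sqrt d$.

We choose a design at random. Let $\tau\ge1$ be a constant, let $s=\lceil\kappa/\tau\rceil$, and draw the $\omega_i$ independently and uniformly. Independently, draw a Poisson$(\kappa)$ number of uniform patterns, and let $\mu$ place mass $\tau$ at each draw.

Fix $i$ and $T$ with $|T|=j$, and put $x_j=\kappa2^{-j}$. Given $\omega_i$, the number $Y$ of background draws that agree with $\omega_i$ on $T$ is Poisson$(x_j)$. Independently of $Y$, some other $\omega_l$ agrees with $\omega_i$ on $T$ with probability at most $x_j/\tau$. Thus, averaging also over the rest of the design,
\[
|\E[\Delta(y_{i,T})\mid\omega_i]-\Delta(0)e^{-x_j}|\le\Delta(0)e^{-x_j}\frac{x_j}\tau+\E\Big[\frac{\one\{Y\ge1\}}{\tau Y}\Big]\le\frac C\tau\min(x_j,1/x_j).
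\]
Since $\Prb(\omega_i|_T\ne0)=1-2^{-j}$, it follows that
\[
|\E\Xi+\Delta(0)G(\kappa)|\le\frac C\tau\sum_j\binom dj\min(x_j,1/x_j).
\]
The binomial law with parameters $d$ and $2^\beta/(1+2^\beta)$ has all its probabilities below $C/\sqrt d$. This says that $\binom dj\le CM_dx_j^\beta$. The $x_j$ form a geometric sequence, so $\sum_jx_j^\beta\min(x_j,1/x_j)\le C$, and the right side above is at most $CM_d/\tau$. By Lemma~\ref{lem:mellin}, a large constant $\tau$ gives $|\E\Xi|\ge cM_d$.

We always have $|\Xi|\le C2^d$, and the number of background draws exceeds $2\kappa$ with probability at most $e^{-\kappa/3}$, where $\kappa\ge2^{d/2}$. Furthermore, $1+2^\beta\ge2^{1+\beta/2}$ and $\kappa\le2^{0.6d}$ give $M_d\ge2^{d-d/30}/\sqrt d$. If $d_0$ is large, some realisation therefore has $|\mu|\le2\tau\kappa\le2\tau^2s$ and $|\Xi|\ge cM_d\ge2^dn^{-1/2}$. Lemma~\ref{lem:reduction}, with $C_1=2\tau^2$, yields
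\[
\Risk(\mathrm I)\ge c\vartheta M_d\kappa^\beta\rho_0=c\vartheta\,b_{\mathrm I}/\sqrt d .
\]
Finally $s\ge2^{d/2}/\tau$, so $\vartheta=1$ when $2^d\ge(\log n)^6$.\qed

\section*{II\quad Background and Auxiliary Results}
\subsection*{Standard facts}
\begin{enumerate}
\item[(F1)] (Chernoff bounds~\cite{BLM}.) If the $Y_i\in[0,B]$ are independent, then $\sum Y_i\le2\sum\E Y_i+Bt$ with probability at least $1-e^{-t}$. If $X$ has mean $\lambda$ and is Poisson or a sum of independent Bernoulli variables, then $\Prb(\Psi_\lambda(X)>t)\le2e^{-t}$, $\Prb(X\le\lambda/2)\le e^{-\lambda/8}$ and $\Prb(X\ge2\lambda)\le e^{-\lambda/3}$.
\item[(F2)] (Bernstein's inequality~\cite{BLM}.) If $Y_1,\dots,Y_D$ are independent and $\Prb(|Y_i|>Bu)\le2e^{-u}$ for all $u>0$, then $|\sum(Y_i-\E Y_i)|\le CB(\sqrt{Dt}+t)$ with probability at least $1-2e^{-t}$.
\item[(F3)] (Negative association~\cite{DR}.) Place balls in bins independently, with arbitrary laws. The counts $X_i$ satisfy $\E\prod\varphi_i(X_i)\le\prod\E\varphi_i(X_i)$ whenever the $\varphi_i\ge0$ are all nondecreasing or all nonincreasing. The proof of (F2) uses independence only to factor moment generating functions. It therefore applies to functions of the counts that are all monotone in the same direction.
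\item[(F4)] (Barbour and Hall~\cite{BH}.) A sum of independent Bernoulli$(q_e)$ variables with mean $\lambda>0$ is within total variation distance $\sum q_e^2/\lambda\le\max q_e$ of Poisson$(\lambda)$.
\item[(F5)] (Hoeffding~\cite{Ho}.) The $U$-statistic $U_n(f)$ has mean $F(\W)$ and variance at most $\osc(f)^2/n$. With probability at least $1-2e^{-t}$ it is within $\osc(f)\sqrt{2t/n}$ of its mean. For fixed $f$ and $\W$, $\sqrt n(U_n(f)-F(\W))$ has the normal limit stated in Corollary~\ref{cor:upper}.
\item[(F6)] (Le Cam; Bretagnolle and Huber; see~\cite[Chapter~2]{Ts}.) For distributions $p,q$ we have $\sum\sqrt{pq}\le(1-\|p-q\|_1^2/4)^{1/2}$. The two error probabilities of any test between $p$ and $q$ sum to at least $\frac12e^{-\KL(p\|q)}$.
\item[(F7)] (Crapo's beta invariant~\cite{Cr}.) For a matroid on $[d]$ with $d\ge2$, $|\sum_T(-1)^{|T|}\rk(T)|$ is the number of bases with internal activity one and external activity zero. An element of a basis is internally active if it is least in its fundamental cocircuit. An element outside the basis is externally active if it is least in its fundamental circuit.
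\end{enumerate}

\subsection*{Bias correction and block approximation}
\begin{lemma}\label{lem:g}
Let $K\ge1$.
\begin{enumerate}
\item[(i)] If $Y$ is Poisson$(\lambda)$, then $|\E g(Y)-\lambda\log\lambda|\le2/K$.
\item[(ii)] The function $r$ is the sum of a nondecreasing and a nonincreasing function, each bounded in absolute value by $3e^{K/2}$.
\item[(iii)] For $x\ge3K$, $|r(x)+1/2|\le1/x$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) we may assume $\lambda>0$, by continuity. From $\psi(x+1)=\psi(1)+\int_0^1\{1-(1-t)^x\}\,dt/t$ we get
\[
\E\psi(Y+1)=\psi(1)+\int_0^1(1-e^{-\lambda t})\frac{dt}t=\log\lambda+\int_1^\infty e^{-\lambda t}\frac{dt}t .
\]
Now $g_0(0)=-1$, and $g_0(x)=x\psi(x)$ for $x\ge1$. Integration by parts gives
\[
\E g_0(Y)=\lambda\E\psi(Y+1)-e^{-\lambda}=\lambda\log\lambda-\int_1^\infty e^{-\lambda t}\frac{dt}{t^2}=\lambda\log\lambda-e^{-\lambda}\E e^{-\lambda\zeta}.
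\]
The normal characteristic function gives $\E e^{-\lambda\zeta}=\E\cos\sqrt{\lambda V}$. The cosine series gives $\E g_1(Y)=e^{-\lambda}\E[\cos(\sqrt{\lambda V})\one\{V\le K\}]$. The bias is therefore at most $\Prb(V>K)=\E\{1+K/(2Z^2)\}^{-1}\le2/K$.

For $x\ge1$, Binet's formula reads $g_0(x)-x\log x=-\int_0^\infty\varphi(t/x)e^{-t}dt$, where $\varphi(t)=(1-e^{-t})^{-1}-1/t$. The function $\varphi$ increases from $1/2$ to $1$, and $\varphi(t)\le1/2+t/12$. Thus $g_0(x)-x\log x$ is nondecreasing on $x\ge0$, lies in $[-1,-1/2]$, and is within $1/(12x)$ of $-1/2$. Since $\binom{2x}x\ge2^x$, we have $|g_1(x)|\le(K/2)^x/x!$. So $\sum_x|g_1(x)|\le e^{K/2}$, and separating the positive and negative increments of $g_1$ proves (ii). For $x\ge3K$ we have $|g_1(x)|\le(e/6)^x\le1/(2x)$, which proves (iii).
\end{proof}

\begin{lemma}\label{lem:bernoulli}
Let $X$ be a sum of $m$ independent Bernoulli$(q_e)$ variables. Put $\lambda=\sum q_e$, $\bar q=\lambda/m$ and $b=\E(\Psi_\lambda+r)(X)+\bar q/2$. For $n\ge n_0$:
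\begin{enumerate}
\item[(a)] $|b|\le C\eta^{-1/2}$;
\item[(b)] if $\max q_e\le\eta$, then $|b|\le2/K+C\sqrt\eta$;
\item[(c)] if $\lambda\ge1/\eta$, then $|b|\le C\sqrt\eta+\eta\sum(q_e-\bar q)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (F1), $\E\Psi_\lambda(X)^2\le C$. By Lemma~\ref{lem:g}, $|r|\le6\eta^{-1/2}$. This proves (a).

For (b), use (F4) to couple $X$ with a Poisson$(\lambda)$ variable $Y$ so that $\Prb(X\ne Y)\le\eta$. Replacing $X$ by $Y$ changes $\E r$ by at most $12\sqrt\eta$. By the Cauchy--Schwarz inequality it changes $\E\Psi_\lambda$ by at most $C\sqrt\eta$. Finally $\E(\Psi_\lambda+r)(Y)=\E g(Y)-\lambda\log\lambda$ and $\bar q\le\eta$, so Lemma~\ref{lem:g}(i) applies.

For (c), we have $|\Psi_\lambda(x)-(x-\lambda)^2/(2\lambda)|\le|x-\lambda|^3/\lambda^2$ for $x\ge0$, and $\E|X-\lambda|^3\le(3\lambda^2+\lambda)^{3/4}$. Hence
\[
\E\Psi_\lambda(X)=\frac{\Var X}{2\lambda}+O(\sqrt\eta)=\frac12-\frac{\bar q}2-\frac{\sum(q_e-\bar q)^2}{2\lambda}+O(\sqrt\eta).
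\]
Since $\lambda/2\ge3K$, Lemma~\ref{lem:g}(iii) and (F1) give $|\E r(X)+1/2|\le2/\lambda+C\eta^{-1/2}e^{-\lambda/8}\le C\sqrt\eta$. Adding the two estimates proves (c).
\end{proof}

As in~\cite{HJWW}, we view the approximation error as a mutual information. A dyadic chain rule then gives a bound that does not involve the number of patterns.

\begin{lemma}\label{lem:approx}
Let $\W\in\mathcal W_d(\alpha,L)$, and let $u_1,\dots,u_m\in[0,1]^2$ lie in an axis-parallel square of side $\ell$. If $\bar p$ is the average of the $\W(u_i)$, then $m^{-1}\sum_i\KL(\W(u_i)\|\bar p)\le4L\ell^\alpha/(1-2^{-\alpha})$.
\end{lemma}
\begin{proof}
Draw $U$ uniformly from the list, and draw $A$ from $\W(U)$. The left side is the mutual information $I(A;U)$. Let $U_j$ be the dyadic subsquare of side $2^{-j}\ell$ containing $U$. It determines $U$ for large $j$, so $I(A;U)=\sum_{j\ge0}I(A;U_{j+1}\mid U_j)$.

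Given $U_j$, the variable $U_{j+1}$ takes at most four values. Let $w_i$ be their probabilities, let $q_i$ be the corresponding laws of $A$, and put $\bar q=\sum w_iq_i$. Using $\log x\le x-1$ and $w_iq_i\le\bar q$,
\[
\sum_iw_i\KL(q_i\|\bar q)\le\sum_{i,\omega}\frac{w_iq_i(\omega)}{\bar q(\omega)}|q_i(\omega)-\bar q(\omega)|\le\sum_i\|q_i-\bar q\|_1\le4L(2^{-j}\ell)^\alpha .
\]
Summing over $j$ completes the proof.
\end{proof}

\subsection*{Moment matching and alternating sums}
The next lemma is an explicit variant of the priors of~\cite{WY}, with added control of shifts.

\begin{lemma}\label{lem:prior}
For every integer $J\ge1$ there are probability measures $\nu_0,\nu_1$ on $[0,4J^2]$ with equal moments up to order $J$ and mean at most $C$, such that
\[
\Delta(y)=\int(y+u)\log(y+u)\,d(\nu_0-\nu_1)(u)
\]
is positive and decreasing on $[0,\infty)$, with $c\le\Delta(0)\le C$ and $\Delta(y)\le1/y$. The constants are absolute.
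\end{lemma}
\begin{proof}
Let $T_J$ be the Chebyshev polynomial, and put
\[
P(y)=\big\{y(y+\tfrac14)(y+\tfrac12)\,T_J(1+y/(2J^2))\big\}^{-1}.
\]
Its poles are simple. They lie at $0$, $-1/4$, $-1/2$ and at the points $-u_j$, where $u_j=4J^2\sin^2(t_j/2)\ge(2j-1)^2$ and $t_j=(2j-1)\pi/(2J)$ for $1\le j\le J$. Partial fractions give $P(y)=\int(y+u)^{-1}d\nu(u)$ for a signed measure $\nu$ on $[0,4J^2]$.

We have $\nu\{0\}=8$. The masses at $1/4$ and $1/2$ are bounded, because $|T_J'|\le J^2$ on $[-1,1]$ makes the Chebyshev factor at least $3/4$ there. Also $|T_J'(\cos t_j)|=J/\sin t_j$, so $|\nu\{u_j\}|\le CJ\sin(t_j)u_j^{-3}\le Cu_j^{-5/2}$. Thus $\int(1+u)\,d|\nu|\le C$.

Since $P(y)=O(y^{-J-3})$ at infinity, $\nu$ annihilates polynomials of degree at most $J+1$. Its positive and negative parts therefore have a common mass $a\in[8,C]$. Set $\nu_0=\nu_+/a$ and $\nu_1=\nu_-/a$. Then $a\Delta''=P$, and $\Delta$ and $\Delta'$ vanish at infinity. Hence
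\[
a\Delta(y)=\int_y^\infty(x-y)P(x)\,dx\qquad(y\ge0).
\]
The remaining claims follow from $1\le T_J(1+x/(2J^2))\le\cosh\sqrt x$ for $x\ge0$.
\end{proof}

To rule out cancellation in an alternating sum we use its Mellin transform, a standard device for such sums~\cite{FGD}.

\begin{lemma}\label{lem:mellin}
Let $G(\kappa)=\sum_{j=0}^d(-1)^j\binom dj(1-2^{-j})e^{-\kappa2^{-j}}$. For $d\ge d_0(\alpha_0)$ there is $\kappa\in[2^{d/2},2^{0.6d}]$ with $|G(\kappa)|\ge c(1+2^\beta)^d\kappa^{-\beta}/\sqrt d$.
\end{lemma}
\begin{proof}
Let $w=\beta+\mathrm i\pi/\log2$, so that $2^w=-2^\beta$. Then
\[
\int_0^\infty G(\kappa)\kappa^{w-1}d\kappa=\Gamma(w)\{(1+2^\beta)^d-(1+2^{\beta-1})^d\}.
\]
The expression in braces is at least $(1+2^\beta)^d/4$, and $\Gamma$ has no zeros. So $\int|G(\kappa)|\kappa^{\beta-1}d\kappa\ge c(1+2^\beta)^d$.

Let $q=2^\beta/(1+2^\beta)$. Let $B$ be binomial$(d,q)$, and let $Y$ be an independent gamma variable of shape $\beta$. By the triangle inequality, $|G(\kappa)|\kappa^{\beta-1}$ is at most $\Gamma(\beta)(1+2^\beta)^d$ times the density of $2^BY$. By Chebyshev's inequality for $B+\log_2Y$, the window $|\log_2\kappa-qd|\le C\sqrt d$ carries at least half of the integral when $C$ is large. This window has measure $O(\sqrt d)$ under $d\kappa/\kappa$, so it contains a point with the stated bound. It lies in $[2^{d/2},2^{0.6d}]$ for large $d$, because $1/2+c\le q<0.56$.
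\end{proof}

Linear codes are known to produce large values of multivariate information measures~\cite{RVG}. We use random binary codes.

\begin{lemma}\label{lem:osc}
For the interaction information with $d\ge2$, we have $c\,2^d/\sqrt d\le\osc(f)\le2^d$.
\end{lemma}
\begin{proof}
Pairing $T$ with $T\cup\{d\}$ writes $f$ as a signed sum of $2^{d-1}$ conditional entropies of one bit. This gives the upper bound.

For the lower bound, take $v_1,\dots,v_d\in\mathbb F_2^j$, and let $p$ be the law of $(\langle v_l,Y\rangle)_{l\le d}$ with $Y$ uniform on $\mathbb F_2^j$. Then $H(p^T)=\rk(T)\log2$, so $|f(p)|/\log2$ is the number of bases counted in (F7).

Draw the $v_l$ independently and uniformly. Fix $B\subseteq[d]$ with $|B|=j$, $1\in B$ and $2\notin B$. It is a basis with probability $\prod_{i\le j}(1-2^{-i})>1/4$. Given this, the coordinates of the other vectors in that basis are independent fair bits. Say that $i\in B$ and $l\notin B$ are linked if the corresponding coordinate is one. The basis is counted in (F7) exactly when every $l\ge2$ is linked to a smaller element. These events involve disjoint sets of bits, so their joint probability is $\pi(B)=\prod_{l\ge2}(1-2^{-n_l})$. Here $n_l\ge1$ is the number of elements smaller than $l$ on the opposite side of the partition $(B,B^c)$.

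Now let $B$ be uniform among all $2^{d-2}$ sets with $1\in B$ and $2\notin B$. Then $n_2=1$, and $\E2^{-n_l}=\frac12(3/4)^{l-3}$ for $l\ge3$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, Jensen's inequality gives $\E\pi(B)\ge4^{-5/2}=1/32$. Sets with $||B|-d/2|>4\sqrt d$ have probability at most $1/64$. The expected counts, summed over ranks $j$ with $|j-d/2|\le4\sqrt d$, are therefore at least $2^{d-2}/256$. Some choice of $j$ and of vectors thus has $|f(p)|\ge c\,2^d/\sqrt d$. Since $f$ vanishes at point masses, the lemma follows.
\end{proof}

\end{document}
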